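# DUAL ASCENT WITHOUT MOLLIFICATION: A MEMORIZATION THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density estimator of Tabak and Vanden-Eijnden moves the one-dimensional marginals of a sample toward normality, using mollified maps so that the estimate does not collapse onto the observations. Here its continuous-time, direction-averaged flow is applied to the raw sample, with no mollification and with only the action of each observation on itself left out. The resulting estimate has an atom at every observation. We study it at a fixed time, for $m\to\infty$ independent observations of a smooth, compactly supported density on $\mathbb R^n$. For $n\ge4$, it converges in total variation to the estimate that infinitely many observations would give, with an error bound whose exponent increases toward $1/2$ with $n$. For $n=3$, the atoms keep an explicit positive fraction of the mass. For $n=2$, as long as the infinite-sample flow is smooth, the estimate becomes singular with respect to the true density.

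**Key words.** Density estimation, normalizing flows, overfitting, mean-field limit.

**AMS subject classifications.** 62G07, 35Q70, 82C22.

## 1. Introduction and problem setting

Every procedure that fits a density to data must decide how closely to follow them. A histogram has a bin width, a kernel estimator a bandwidth, a spline a penalty, and a mixture a number of components. Without such a device, maximizing the likelihood returns the sample itself. The problem is usually harder with many variables, which is one reason for methods that look at one direction at a time, such as projection pursuit [2] and Gaussianization [3].

The dual ascent of Tabak and Vanden-Eijnden [1] is a method of this kind. It builds a flow $z=\phi_t(x)$, starting from the identity, that carries an unknown density $\rho$ on $\mathbb R^n$ toward the standard Gaussian $\mu$. The estimate of $\rho$ is

$$\tilde\rho_t(x)=J_{\phi_t}(x)\,\mu(\phi_t(x)),\tag{1.1}$$

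where $J$ is the Jacobian. In section 5 of [1], the velocity is an average of one-dimensional ascent directions of the log-likelihood:

$$\dot\phi_t=u[\rho_t](\phi_t),\qquad u[\rho](z)=-\int_{S^{n-1}}\theta\,\big(\bar\rho_\theta'(\theta\cdot z)+(\theta\cdot z)\,\bar\rho_\theta(\theta\cdot z)\big)\,d\theta.\tag{1.2}$$

Here $\rho_t$ is the density of $\phi_t(x)$ when $x$ has density $\rho$, $\bar\rho_\theta$ is the marginal in the direction $\theta$, and $d\theta$ is the uniform probability. For a finite sample, section 6.2 of [1] requires the maps to be smooth on the scale of the spacing between observations, lest the estimate degenerate into delta-functions.

We ask whether this precaution is needed once the directions are averaged. The average turns (1.2) into an explicit pair interaction, which makes sense for an empirical measure away from its atoms. So let markers $z^j(t)$ start at the observations $x^j$, and set $\nu_t=\frac1m\sum_{j=1}^m\delta_{z^j(t)}$. Each marker moves in the field $u$ of the others, its own field being undefined at its position. All other points follow the flow $\phi^m_t$ of $u[\nu_t]$. Carrying $\mu$ backward along this flow gives, as we shall see, a probability measure

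$$\tilde\rho^m_t=q^m_t(x)\,dx+\sum_{j=1}^m p^j_t\,\delta_{x^j},\qquad q^m_t=J_{\phi^m_t}\,\mu(\phi^m_t),\tag{1.3}$$

with all $p^j_t>0$ for $t>0$. The delta-functions therefore appear at once. The question is how much mass $A^m_t=\sum_jp^j_t$ they hold, and what they do to the rest of the estimate.

Throughout, $n\ge2$, $\rho$ is a $C^\infty$ probability density with compact support, and the $x^j$ are independent draws from $\rho$. We show that the flow (1.2) is smooth on an interval $[0,T_*)$, with $T_*>0$, and with $T_*=\infty$ if $n\geq3$. The total variation distance is normalized to be at most $1$.

**Main result.** *Under these assumptions, fix $0<t<T_*$. The constants $C$ below depend only on $n$, $\rho$ and $t$.*

- *If $n\ge4$, then*
$$\mathbb E\,\|\tilde\rho^m_t-\tilde\rho_t\|_{TV}\le Cm^{-\alpha},\qquad \alpha=\frac14\ \text{ for } n=4,\qquad \alpha=\frac{n-1}{2n}\ \text{ for } n\ge5.\tag{1.4}$$

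- *If $n=3$, then*
$$\mathbb E\,\|q^m_t-q_t\|_{L^1}\le Cm^{-1/3},\qquad q_t(x)=\tilde\rho_t(x)\exp\Big(-2\pi\int_0^t\rho_s(\phi_s(x))\,ds\Big).\tag{1.5}$$
*In particular, $A^m_t$ converges in mean to $1-\int q_t\in(0,1)$.*

- *If $n=2$, then, as $m\to\infty$,*
$$\mathbb E\int\big(q^m_t-\tilde\rho_t\,\mathbf 1_{\{\rho=0\}}\big)_+\,dx\to0.\tag{1.6}$$
*In particular, $\liminf\mathbb E A^m_t\ge\int_{\{\rho>0\}}\tilde\rho_t$ and $\mathbb E\|\tilde\rho^m_t-\rho\|_{TV}\to1$.*

Thus the raw sample reproduces the infinite-sample estimate in total variation if and only if $n\ge4$. A heuristic count locates the threshold. In every dimension, a marker repels its surroundings with an inverse-square velocity and opens a cavity of radius about $(t/m)^{1/3}$. The Gaussian mass of the cavity is the weight $p^j_t$, and $m$ such cavities have volume of order $m^{1-n/3}$.

The behavior for $n\ge4$ recalls regression with singular kernels, which interpolates the data and is still consistent [4, 5]. Here the kernel is dictated by the averaging, and the data move and interact. Their motion is Stein variational gradient descent [6] with a singular matrix kernel, in the sense of [7]. Mean-field limits are known for smooth Stein kernels [8], and for related direction-averaged flows whose marginals are smoothed [9]. For pure Riesz interactions they follow from the modulated energy method [10, 11, 12], and we borrow its sharp form from [13].

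Teolis and de Hoop [14] point out that this method does not directly cover the target-dependent part of a singular Stein interaction. They prove time-averaged convergence on the torus instead, and treat kernels adapted to the target in [15]. The main technical step below controls that part for the kernel arising from (1.2). The limit theorems in [8]–[15] concern the distribution of the particles, for which we find no threshold. The threshold appears in the Jacobian of the surrounding flow.

The paper is organized as follows. Section 2 computes the interaction and constructs the infinite-sample flow. Section 3 constructs the flow of a finite sample and derives (1.3). Section 4 shows that the markers follow $\rho_t$. Section 5 proves (1.4)–(1.6) and draws their consequences for the likelihood of new observations.

## 2. Infinitely many observations

**2.1. The averaged velocity.** The function $\bar\rho_\theta'(s)+s\bar\rho_\theta(s)$ is the marginal of $\theta\cdot(\nabla\rho(y)+y\rho(y))$. Hence $u[\rho]=-a*(\nabla\rho+y\rho)$, where $a(w)=\int\theta\theta^T\delta(\theta\cdot w)\,d\theta$. This integral extends over the equator orthogonal to $w$, and equals

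$$a(w)=\frac{g(w)}{n-1}\Big(I-\frac{ww^T}{|w|^2}\Big),\qquad g(w)=\frac\kappa{|w|},\qquad\kappa=\frac{|S^{n-2}|}{|S^{n-1}|}.$$

One has $a(w)w=0$, $0\le a\le gI$, $\operatorname{tr}a=g$ and $\nabla\cdot a=\nabla g$. Therefore

$$u[\nu](z)=-(\nabla g*\nu)(z)-(a*\nu)(z)\,z=-\nabla g*\nu-a*(y\nu),\tag{2.1}$$

and we use this formula for measures as well as densities. The first term alone would give the nonlocal porous medium equation of [16]. For $n=3$, the matrix $a$ is that of Landau's collision operator.

Away from the origin, $-\Delta g$ equals $k(w)=\kappa(n-3)|w|^{-3}$. Off the support of $\nu$, the divergence of $u[\nu]$ is thus

$$D[\nu](z)=k*\nu-z\cdot(\nabla g*\nu)-g*\nu=\kappa\int\frac{n-3+(z-y)\cdot y}{|z-y|^3}\,d\nu(y).\tag{2.2}$$

For a smooth density, the singularity at the origin matters:

$$\nabla\cdot u[\rho]=D[\rho]\quad(n\ge4),\qquad\nabla\cdot u[\rho]=D[\rho]+2\pi\rho\quad(n=3).\tag{2.3}$$

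The second identity uses $\kappa=1/2$ for $n=3$. For $n=2$, the divergence is given by the first expression in (2.2), with $k*\rho$ replaced by

$$\kappa\ \mathrm{p.v.}\!\int\frac{\rho(z)-\rho(y)}{|z-y|^3}\,dy=2\pi\kappa\,\Lambda\rho,\qquad\Lambda=(-\Delta)^{1/2}.\tag{2.4}$$

We shall also use

$$D[\nu]-z\cdot u[\nu]=(k-g)*\nu+z\cdot(a*\nu)z\ \ge\ (k-g)*\nu.\tag{2.5}$$

For $n\ge4$, the kernel $k-g$ is bounded below.

**2.2. Smooth solutions for short times.** We seek a smooth, compactly supported solution of

$$\partial_t\rho_t+\nabla\cdot(\rho_t\,u[\rho_t])=0,\qquad\rho_0=\rho.\tag{2.6}$$

The construction is the usual energy method [17], based on the inequality

$$\|\partial^\beta f\,\partial^\gamma h\|_{L^2}\le C\big(\|f\|_\infty\|h\|_{H^N}+\|h\|_\infty\|f\|_{H^N}\big),\qquad|\beta|+|\gamma|\le N.\tag{2.7}$$

Replace $u$ by $v=\chi u$, where $0\le\chi\in C_c^\infty$ equals $1$ on a large ball, and add a small viscosity. The resulting semilinear parabolic equation is locally solvable in $H^N\cap L^1$ and preserves probability densities.

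Let $X_N=1+\|\rho_t\|_{H^N}$, with $N\ge n+2$. The symbols of $g$ and $a$ are $O(|\xi|^{1-n})$, and the low frequencies are controlled by the unit mass. Hence $\|v\|_{H^N}\le CX_N$, and $\|v\|_{H^{N+1}}\le CX_N$ if $n\ge3$.

For $f=\partial^\beta\rho_t$ with $|\beta|\le N$, write

$$\partial^\beta\nabla\cdot(\rho_tv)=v\cdot\nabla f+\rho_t\,\partial^\beta\nabla\cdot v+\text{remainder},$$

and multiply by $f$. The first term is integrated by parts. By (2.7), applied to $\nabla\rho_t$ and $\nabla v$ with index $N-1$, the remainder has $L^2$ norm at most $CX_{n+2}X_N$. So has the second term, except for its part $2\pi\kappa\,\chi\rho_t\Lambda f$ when $n=2$. For that part, the pointwise inequality $2f\Lambda f\ge\Lambda(f^2)$ of [18] gives

$$-\int\chi\rho_t\,f\Lambda f\le-\frac12\int f^2\Lambda(\chi\rho_t)\le CX_{n+2}X_N^2.$$

Thus $\dot X_N\le C_NX_{n+2}X_N$, and the time of existence depends neither on the viscosity nor on $N$. The inviscid limit is smooth and is transported at bounded speed. For a short time its support stays where $\chi=1$, so it solves (2.6). We continue it to a maximal interval $[0,T_*)$. It is unique, because section 4 shows that any such solution is the limit of the same system of markers.

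By the last form of (2.1), $u_t=u[\rho_t]$ and all its derivatives are bounded on $[0,T]\times\mathbb R^n$ for each $T<T_*$.

**2.3. Global existence for $n\geq3$.** In these dimensions, (2.7) can be applied to $\rho_t$ and $\nabla v$, which gives

$$\dot X_N\le C(\|\nabla v\|_\infty+\|\rho_t\|_\infty)X_N.$$

The kernels in $\nabla v$ are locally integrable, apart from a singular integral of order zero when $n=3$. The logarithmic estimate of Beale, Kato and Majda [19, 17] then gives $\|\nabla v\|_\infty\le C(1+\|\rho_t\|_\infty)\log(e+X_N)$. Moreover, $z\cdot u_t\le C|z|(1+\|\rho_t\|_\infty)$ since $a\ge0$, which controls the support. The solution therefore continues as long as $\rho_t$ stays bounded.

Along a trajectory in $\{\rho_t>0\}$,

$$\frac d{dt}\log\frac{\rho_t}\mu=-(\nabla\cdot u_t-z\cdot u_t).\tag{2.8}$$

For $n\ge4$, the right-hand side is bounded above by a constant, by (2.5). For $n=3$, it is at most

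$$g*\rho_t-2\pi\rho_t\le C(1+\|\rho_t\|_{L^2})-2\pi\rho_t.$$

Averaging against $\rho_t$, the Kullback-Leibler divergence $H(t)=\int\rho_t\log(\rho_t/\mu)$ satisfies $\dot H\le C-\pi\|\rho_t\|_{L^2}^2$. Since $H\ge0$, we get $\int_0^t\|\rho_s\|_{L^2}^2\,ds\le C(1+t)$, and (2.8) again bounds $\rho_t$ on finite intervals. Hence $T_*=\infty$ for $n\ge3$.

## 3. Markers and cavities

**3.1. The markers.** By (2.1), the markers obey

$$\dot z^i=F_i-b_i,\qquad F_i=-\frac1m\sum_{j\ne i}\nabla g(z^i-z^j),\qquad b_i=\frac1m\sum_{j\ne i}a(z^i-z^j)\,z^i.\tag{3.1}$$

For quantities attached to the markers, we write $\langle f,h\rangle=\frac1m\sum_if_i\cdot h_i$ and $\|f\|^2=\langle f,f\rangle$. Symmetrization gives, for any vector field $V$, the virial identity

$$\langle F,V\rangle=\frac\kappa{2m^2}\sum_{i\ne j}\frac{(V(z^i)-V(z^j))\cdot(z^i-z^j)}{|z^i-z^j|^3}.\tag{3.2}$$

We shall apply it to the fields

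$$V_r(z)=\frac{z-z_0}{\max(|z-z_0|,r)}.\tag{3.3}$$

Each is a rescaled projection onto a ball, so it is bounded by $1$, is $1/r$-Lipschitz, and is monotone. In particular, it makes every term of (3.2) nonnegative.

The system (3.1) has a global solution for any distinct initial points. We use an energy barrier, as in [14]. Let

$$\mathcal E=\frac1{m^2}\sum_{i\ne j}g(z^i-z^j),\qquad Y^2=\frac1m\sum_i|z^i|^2,$$

and let $r$ be the smallest distance between two markers. Centering $V_r$ at one of these two gives $\|F\|\ge\kappa/(mr)^2$. Also $\|b\|\le\kappa Y/r$ and $\mathcal E\le\kappa/r$. Hence $\dot{\mathcal E}=-2\langle F,F-b\rangle\le0$ whenever $\mathcal E\ge\kappa m^2Y$, so that

$$\mathcal E(t)\le\max\Big(\mathcal E(0),\ \kappa m^2\sup_{s\le t}Y(s)\Big).$$

On the other hand, (3.2) with $V=z$, together with $a\ge0$, gives $\frac d{dt}Y^2\le\mathcal E$. Both $Y$ and $\mathcal E$ are therefore bounded on finite intervals, and the markers neither escape nor collide.

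**3.2. The estimate.** Let $z$ move with velocity $u[\nu_t]$ close to the marker $z^j$, and put $w=z-z^j$. The field of the other markers is Lipschitz there, and equals $\dot z^j$ at $z^j$. Since $a(w)w=0$,

$$\frac d{dt}|w|^3=\frac{3\kappa}m+O(|w|^3),\tag{3.4}$$

with a constant that depends on the sample and is uniform on finite time intervals. Away from the markers, $u[\nu_t]$ is bounded. Forward trajectories therefore exist for all time and never meet a marker, and $\phi^m_t$ is a diffeomorphism from $\mathbb R^n\setminus\{x^1,\dots,x^m\}$ onto an open set.

Now follow a point backward from time $t$. Either it reaches time $0$ without meeting a marker, in which case it lies in the image of $\phi^m_t$, or it runs into a marker $z^j$, in which case its origin is $x^j$. Call the set of points of the latter kind the *cavity* of $z^j$. By (3.4), it contains a neighborhood of $z^j(t)$ when $t>0$.

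The image of $\mu$ under this backward map is (1.3), with $p^j_t>0$ the Gaussian measure of the $j$-th cavity. In particular,

$$A^m_t=1-\int q^m_t\,dx.\tag{3.5}$$

## 4. Evolution of the modulated energy

Fix $T<T_*$. From now on, constants depend only on $n$, $\rho$ and $T$. Set

$$\sigma=\sigma_t=\nu_t-\rho_t,\qquad\eta=m^{-1/n},\qquad\varepsilon=\eta^{n-1}=\frac1{m\eta}.$$

Let $R(t)=R_0+t\sup_{s\le T}\|u_s\|_\infty$, where the ball $|x|\le R_0$ contains the support of $\rho$. We measure the distance from $\nu_t$ to $\rho_t$ by

$$G=\mathcal F+Z+C_0\varepsilon,\qquad\mathcal F=\iint_{z\ne y}g(z-y)\,d\sigma(z)\,d\sigma(y),\qquad Z=\int(|z|-R(t))_+^2\,d\nu_t.$$

Here $\mathcal F$ is the modulated energy of [10, 11], $Z$ keeps track of stray markers, and $C_0$ is chosen below. The purpose of this section is to prove that, for large $m$,

$$G(0)\le m^{-1/3}\quad\Longrightarrow\quad G(t)\le C\,G(0)\ \text{ for } 0\le t\le T.\tag{4.1}$$

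**4.1. Short and long range.** In the spirit of [13], split $g=f_\ell+g_\ell$, where

$$f_\ell(w)=g(w)\,e^{-|w|/\ell},\qquad g_\ell(w)=\kappa\int_0^{1/\ell}e^{-\lambda|w|}\,d\lambda.$$

The Fourier transform of $e^{-\lambda|w|}$ is a positive multiple of $\lambda(\lambda^2+|\xi|^2)^{-(n+1)/2}$. Integrating in $\lambda$ gives

$$\hat g_\ell(\xi)\asymp|\xi|^{1-n}(1+\ell|\xi|)^{-2},\qquad|\xi|\,|\nabla\hat g_\ell|\le C\hat g_\ell.\tag{4.2}$$

Hence both

$$Q_\ell=\iint g_\ell(z-y)\,d\sigma\,d\sigma=(2\pi)^{-n}\!\int\hat g_\ell|\hat\sigma|^2\qquad\text{and}\qquad S_\ell=\frac1{m^2}\sum_{i\ne j}f_\ell(z^i-z^j)$$

are nonnegative. Since $g_\ell(0)=\kappa/\ell$ and $0\le f_\ell*\rho_t\le C\ell^{n-1}$,

$$Q_\ell+S_\ell\le\mathcal F+C\Big(\frac1{m\ell}+\ell^{n-1}\Big).\tag{4.3}$$

We choose $C_0$ so that

$$Q_\ell+S_\ell+Z+\varepsilon\le G\qquad\text{for }\ell=\eta\text{ and }\ell=2\eta.\tag{4.4}$$

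For a test function $\psi$, the Cauchy-Schwarz inequality gives

$$\Big|\int\psi\,d\sigma\Big|^2\le CQ_\ell\int|\hat\psi|^2/\hat g_\ell.\tag{4.5}$$

In particular, $G\to0$ implies that $\nu_t$ converges weakly to $\rho_t$.

Other kernels will be split by a cutoff. Let $h$ be smooth away from $0$ and homogeneous of degree $-p$, with $0<p<n$. Write $h=h_<+h_>$, with $h_<(w)=h(w)\chi_0(w/\eta)$, where $\chi_0$ is a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Then

$$\|h_<\|_{L^1}\le C\eta^{n-p},\qquad|\hat h_>(\xi)|\le C|\xi|^{p-n}(1+\eta|\xi|)^{-2}.\tag{4.6}$$

Indeed, $h_>$ is a sum of smooth annular pieces at the scales $\ell=2^j\eta$, $j\ge0$, whose transforms are bounded by $C\ell^{n-p}(1+\ell|\xi|)^{-n-2}$.

**4.2. The energy balance.** Write (3.1) as $\dot z^i=u_t(z^i)+e_i-\beta_i$, where

$$e_i=F_i+(\nabla g*\rho_t)(z^i),\qquad\beta_i=M_iz^i,\qquad M_i=\frac1m\sum_{j\ne i}a(z^i-z^j)-(a*\rho_t)(z^i).$$

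Let $v=\chi u_t$, where $\chi\in C_c^\infty$ equals $1$ for $|z|\le R(T)+1$. Then $\rho_tu_t=\rho_tv$ and $\|u_t-v\|^2\le CZ$. The derivative of $\mathcal F$ with respect to $z^i$ is $-2e_i/m$. Using (2.6) and symmetrizing, we find

$$\dot{\mathcal F}=-2\|e\|^2+2\langle e,\beta\rangle-2\langle e,u_t-v\rangle+\Gamma,$$

$$\Gamma=\iint_{z\ne y}(v(z)-v(y))\cdot\nabla g(z-y)\,d\sigma\,d\sigma.$$

For $n=2$, the intermediate integrals are principal values, while $\Gamma$ converges absolutely.

We claim that $|\Gamma|\le CG$. This is a commutator estimate of the type in [11, 12, 13], and it has a short proof for smooth $v$. Since $|w||\nabla f_\eta(w)|\le2f_{2\eta}(w)$, the part $f_\eta$ of $g$ contributes at most $C(S_{2\eta}+\varepsilon)$.

For the part $g_\eta$, the integrand is bounded and continuous and vanishes on the diagonal. We may thus mollify $\sigma$ and pass to Fourier variables. This bounds the contribution by $CQ_\eta$ times the norm on $L^2$ of the operator with kernel

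$$K(\xi,\zeta)=|\hat v(\xi-\zeta)|\,\frac{|\xi\hat g_\eta(\xi)-\zeta\hat g_\eta(\zeta)|}{(\hat g_\eta(\xi)\,\hat g_\eta(\zeta))^{1/2}}.$$

Suppose first that $|\xi|,|\zeta|\ge1$. If $|\xi-\zeta|\le|\xi|/2$, the fraction is at most $C|\xi-\zeta|$, by (4.2) and the mean value theorem. Otherwise $|\xi|,|\zeta|\le3|\xi-\zeta|$, and it is bounded by a fixed power of $|\xi-\zeta|$. Since $\hat v$ decays rapidly, Young's inequality bounds this part of the operator.

If instead $|\xi|\le1$, the fraction is at most

$$C|\xi|^{(3-n)/2}(1+|\zeta|)^{(n+1)/2}+C|\zeta|^{(3-n)/2},$$

so $K$ is square integrable on this region. The region $|\zeta|\le1$ is symmetric. All these bounds are uniform in $\eta\le1$, and the claim follows.

Finally, the choice of $R(t)$ gives $\dot Z\le2\sqrt Z\,(\|e\|+\|\beta\|)$. Altogether,

$$\dot G\le-\|e\|^2+C\|\beta\|^2+CG.\tag{4.7}$$

It remains to estimate $\beta$, a singular field evaluated on the markers themselves. This requires showing that the markers cannot cluster without making the dissipation $\|e\|^2$ large.

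**4.3. A uniform bound on the potential.** Let

$$\Phi_i=\frac1m\sum_{j\ne i}g(z^i-z^j),\qquad P=\max_i\Phi_i.$$

We prove that

$$G\le m^{-1/4}\quad\Longrightarrow\quad P^2\le C(1+\|e\|).\tag{4.8}$$

Put $\delta=m^{-1/4}$ and $L=\delta^{1/2}$. By (4.3), $Q_\delta+S_\delta\le C\delta$. Since $g_\delta$ is positive definite, $|g_\delta*\sigma|^2\le g_\delta(0)Q_\delta\le C$, and so

$$g_\delta*\nu_t\le C\quad\text{everywhere}.\tag{4.9}$$

It follows that $\mathcal E\le C$, so no two markers are closer than $cm^{-2}$.

Fix a marker $z^i$, and let $B$ be the ball of radius $L$ around it. Apply (4.5), with $\ell=\delta$, to a bump $\psi\ge\mathbf 1_B$ of width $L$, for which $\int|\hat\psi|^2/\hat g_\delta\le CL$. This gives

$$\nu_t(B)\le C\big(L^n+(L\delta)^{1/2}\big)\le CL^{3/2}.$$

Together with (4.9) and the boundedness of $\nabla g*\rho_t$, it implies

$$\frac1m\sum_{z^j\in B}\Phi_j\le C\nu_t(B)+S_\delta\le CL^{3/2},\qquad\frac1m\sum_{z^j\in B}|F_j|\le CL^{3/4}(1+\|e\|).\tag{4.10}$$

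For $r\le L$, let $m_r$ be the number of other markers within distance $r$ of $z^i$. Apply (3.2) to $V=V_r-V_L$, with both fields centered at $z^i$. This field is bounded by $1$ and vanishes outside $B$, so only pairs with a member in $B$ contribute.

For such pairs, the terms coming from $V_r$ are nonnegative. Each is at least $1/(2r^2)$ when both members lie within $r$ of $z^i$, and there are $m_r(m_r+1)$ ordered pairs of this kind. The term coming from $V_L$ is at most $1/(L|w|)$ for a pair at distance $|w|$. Therefore

$$\frac\kappa4\Big(\frac{m_r}{mr}\Big)^2\le\frac1m\sum_{z^j\in B}|F_j|+\frac1{mL}\sum_{z^j\in B}\Phi_j\le CL^{1/2}(1+\|e\|).$$

Now sum $m_r/(mr)$ over the $O(\log m)$ dyadic radii between $cm^{-2}$ and $L$. The markers in $B$ contribute at most $CL^{1/4}\log m\,(1+\|e\|)^{1/2}$ to $\Phi_i$, and $L^{1/4}\log m$ is bounded. The other markers contribute at most $C$, by (4.9), because $g\le2g_\delta$ for $|w|\ge\delta$. This proves (4.8).

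**4.4. The target-dependent term.** Next we show that

$$\|\beta\|^2\le C(1+P)^2G.\tag{4.11}$$

Since $|M_i|\le C(1+P)$, the markers with $|z^i|>R(T)+1$ contribute at most $C(1+P)^2Z$. For the others, it is enough to bound $\|M\|^2$. Split $a=a_<+a_>$ as in (4.6), with $p=1$. Because $|a_<|\le Cf_\eta$, the short-range part contributes at most

$$\frac Cm\sum_i\Big(\frac1m\sum_{j\ne i}f_\eta(z^i-z^j)\Big)^2+C\varepsilon^2\le C(PS_\eta+\varepsilon).$$

The long-range part is $(a_>*\sigma)(z^i)$, since $a_>(0)=0$. We bound each of its entries by duality. Given numbers $\psi_i$, let $\tau=\frac1m\sum_i\psi_i\delta_{z^i}$. By (4.2) and (4.6), $|\hat a_>|\le C\hat g_\eta$, and hence

$$\Big|\int a_>*\sigma\,d\tau\Big|^2\le CQ_\eta\iint g_\eta(z-y)\,d\tau\,d\tau\le CQ_\eta\,(P+\kappa\varepsilon)\,\|\psi\|^2.$$

The last step uses $2\psi_i\psi_j\le\psi_i^2+\psi_j^2$ and $(g_\eta*\nu_t)(z^i)\le P+\kappa\varepsilon$. Thus $\|a_>*\sigma\|^2\le C(1+P)Q_\eta$, and (4.11) follows from (4.4).

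**4.5. Closing the estimate.** As long as $G\le m^{-1/4}$, the bounds (4.7), (4.8) and (4.11) give

$$\dot G\le-\|e\|^2+C(1+\|e\|)\,G\le CG+CG^2\le CG.$$

If $G(0)\le m^{-1/3}$ and $m$ is large, Gronwall's inequality keeps $G$ below $m^{-1/4}$ on $[0,T]$. This proves (4.1).

For independent observations, $Z(0)=0$ and

$$\mathbb E\mathcal F(0)=-\frac1m\iint g(x-y)\rho(x)\rho(y)\,dx\,dy\le0.$$

Let $\Omega_m$ be the event $G(0)\le m^{-1/3}$. Since $G\ge0$, Markov's inequality gives

$$\mathbb EG(0)\le C_0\varepsilon,\qquad\mathbb P(\Omega_m^c)\le C_0\,m^{1/n-2/3}.\tag{4.12}$$

This probability tends to zero for every $n\ge2$, and it is at most $C_0\sqrt\varepsilon$ for $n\ge3$.

## 5. Back to the estimated density

Fix $0<t<T_*$, and apply section 4 with $T=t$.

**5.1. Three or more variables.** For $0\le s\le t$, let $\omega_s$ solve

$$\partial_s\omega_s+u_s\cdot\nabla\omega_s+D[\rho_s]\,\omega_s=0,\qquad\omega_t=\mu.$$

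Explicitly,

$$\omega_s(\phi_s(x))=\mu(\phi_t(x))\exp\int_s^tD[\rho_{s'}](\phi_{s'}(x))\,ds'.$$

By (2.3), $\omega_0=\tilde\rho_t$ for $n\ge4$, whereas $\omega_0=q_t$ for $n=3$. This is where the two cases separate: in three dimensions, part of the divergence of $u[\nu_s]$ sits on the markers, and no other trajectory feels it.

Since $u_s$, $D[\rho_s]$ and their derivatives are bounded, $\omega_s+|\nabla\omega_s|\le Ce^{-|z|^2/4}$. Along the flow of the sample,

$$\frac d{ds}\Big(J_{\phi^m_s}\,\omega_s(\phi^m_s)\Big)=J_{\phi^m_s}\,\big(u[\sigma_s]\cdot\nabla\omega_s+D[\sigma_s]\,\omega_s\big)(\phi^m_s).$$

The quantity being differentiated equals $\omega_0$ at $s=0$ and $q^m_t$ at $s=t$. Integrating in $x$ and using the injectivity of $\phi^m_s$, we obtain

$$\|q^m_t-\omega_0\|_{L^1}\le C\int_0^t\!\!\int\big(|u[\sigma_s]|+|D[\sigma_s]|\big)\,e^{-|z|^2/4}\,dz\,ds.\tag{5.1}$$

By (2.1) and (2.2), the inner integral is bounded by a sum of terms $C\int|h*\sigma_s|\,e^{-|z|^2/8}dz$. The kernel $h$ is $g$ or $a$ (with $p=1$), $\nabla g$ (with $p=2$), or $k$ (with $p=3$). The last one vanishes for $n=3$, so $p<n$ in every case and (4.6) applies.

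We split $h*\sigma_s$ into three parts.

- The short-range part $h_<*\sigma_s$ has $L^1$ norm at most $C\eta^{n-p}$.
- For $|\xi|\le1$ we have $|\hat h_>|\le C\hat g_\eta$. By the Cauchy-Schwarz inequality, these frequencies contribute at most $C\sqrt{Q_\eta}$ in $L^\infty$.
- The frequencies $|\xi|\ge1$ contribute a function whose squared $L^2$ norm is at most
$$CQ_\eta\sup_{|\xi|\ge1}|\xi|^{2p-n-1}(1+\eta|\xi|)^{-2}.$$

Unless $(p,n)=(3,4)$, we have $2p\le n+1$. The supremum is then at most $1$, and $\eta^{n-p}\le\sqrt\varepsilon$. If $(p,n)=(3,4)$, the supremum is at most $1/\eta$, and $\eta^{n-p}=\sqrt{\varepsilon/\eta}$. By (4.1) and (4.4), on $\Omega_m$,

$$\|q^m_t-\omega_0\|_{L^1}\le C\sqrt{G(0)}\quad(n\ne4),\qquad\|q^m_t-\omega_0\|_{L^1}\le C\sqrt{G(0)/\eta}\quad(n=4).$$

Off $\Omega_m$, the left-hand side is at most $2$. By (4.12), its expectation is at most $Cm^{-(n-1)/(2n)}$ for $n\ne4$, and $Cm^{-1/4}$ for $n=4$. For $n=3$, this is (1.5). For $n\ge4$, (3.5) gives $A^m_t\le\|q^m_t-\tilde\rho_t\|_{L^1}$, and (1.4) follows.

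**5.2. Two variables.** Now $k$ is negative and not locally integrable, so the space between the markers is strongly compressed. For each large $m$, choose any sample in $\Omega_m$. By (4.1), $\nu_s$ converges weakly to $\rho_s$ for every $s\le t$. The third moments of $\nu_s$ are uniformly bounded, because

$$\int(|z|-R(s))_+^3\,d\nu_s\le\sqrt{mZ}\;Z\le C.$$

Fix a point $x$ that belongs to none of these samples, and let

$$I_m=\int_0^t\!\!\int|\phi^m_s(x)-y|^{-3}\,d\nu_s(y)\,ds.$$

Use $|y||w|^{-2}\le\frac12|w|^{-3}+C|y|^3$ in (2.2). In the last form of (2.1), use $|y||w|^{-1}\le|y|^2+|w|^{-2}$ and Hölder's inequality. These give

$$J_{\phi^m_t}(x)\le Ce^{-\kappa I_m/2},\qquad\int_0^t|\dot\phi^m_s(x)|^{3/2}\,ds\le C(1+I_m).\tag{5.2}$$

In particular, $|\phi^m_t(x)-x|^{3/2}\le C(1+I_m)$, and so $q^m_t(x)\le Ce^{-c|x|^{3/2}}$. We claim that

$$\limsup_{m\to\infty}q^m_t(x)\le\tilde\rho_t(x)\,\mathbf 1_{\{\rho=0\}}(x).\tag{5.3}$$

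Take a subsequence that realizes the upper limit. If $I_m$ is unbounded along it, the limit is zero by (5.2). Otherwise $I_m\le I<\infty$, the paths $s\mapsto\phi^m_s(x)$ are equicontinuous, and a further subsequence converges uniformly to a path $\gamma$ with $\gamma(0)=x$. Weak convergence and Fatou's lemma give

$$\int_0^t\!\!\int|\gamma(s)-y|^{-3}\rho_s(y)\,dy\,ds\le\liminf I_m\le I.\tag{5.4}$$

In the plane, the inner integral is infinite wherever $\rho_s(\gamma(s))>0$. By continuity, $\rho_s(\gamma(s))=0$ for all $s$, and in particular $\rho(x)=0$.

Consider the terms of (2.1) and (2.2) with kernels $g$, $a$ and $\nabla g$, integrated in time along these paths. For $r\le1$, the region $|w|<r$ contributes $O(rI)$, both before and after the limit. Once this region is smoothly cut off, the kernels are bounded and uniformly continuous. All these terms therefore pass to the limit. Hence $\dot\gamma=u_s(\gamma)$, that is, $\gamma(s)=\phi_s(x)$.

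The remaining term of $\log J_{\phi^m_t}(x)$ is $-\kappa I_m$. Since $\rho_s(\gamma(s))=0$, (2.4) shows that the corresponding term of $\log J_{\phi_t}(x)$ is $-\kappa$ times the left-hand side of (5.4). Thus $\limsup J_{\phi^m_t}(x)\le J_{\phi_t}(x)$, which proves (5.3).

By dominated convergence, the integral in (1.6) tends to zero along the chosen samples. As these were arbitrary, it does so uniformly on $\Omega_m$. It never exceeds $1$, and $\mathbb P(\Omega_m)\to1$, so (1.6) holds.

The statement about $A^m_t$ follows from (3.5). The set $\{\rho>0\}\setminus\{x^1,\dots,x^m\}$ has probability $1$ under $\rho$, and $\int_{\{\rho>0\}}q^m_t$ under $\tilde\rho^m_t$. This gives $\mathbb E\|\tilde\rho^m_t-\rho\|_{TV}\to1$ and completes the proof of the main result.

**5.3. The likelihood of new observations.** A fresh observation almost surely misses the atoms. Its mean log-likelihood is $\mathcal L^m_t=\int\rho\log q^m_t$, to be compared with $\mathcal L_t=\int\rho\log\tilde\rho_t$, which the flow (1.2) increases.

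For $n\ge4$, (2.5) shows that both $q^m_t$ and $\tilde\rho_t$ are at least $e^{-Ct}\mu$. They are thus bounded below on the support of $\rho$, and (1.4) gives

$$\mathbb E|\mathcal L^m_t-\mathcal L_t|\le Cm^{-\alpha}.$$

For $n=3$, the inequality $\log q^m_t\le\log q_t+(q^m_t-q_t)/q_t$ and (1.5) give

$$\limsup_{m\to\infty}\mathbb E\mathcal L^m_t\le\mathcal L_t-2\pi\int_0^t\|\rho_s\|_{L^2}^2\,ds.\tag{5.5}$$

Here $\mathcal L_t=\int\rho\log\rho-H(t)$ is bounded above, and (1.2) gives

$$\dot H=-\iint(\bar\rho_\theta'+s\bar\rho_\theta)^2\,ds\,d\theta\le0,$$

where the marginals are those of $\rho_t$. The bound $H(t)\le H(0)$ keeps half the mass of $\rho_t$ in a fixed ball, so $\|\rho_t\|_{L^2}$ is bounded below for all time. The right-hand side of (5.5) therefore tends to $-\infty$ at least linearly in $t$.

For $n=2$, Jensen's inequality gives $\mathcal L^m_t\le\int\rho\log\rho+\log\int_{\{\rho>0\}}q^m_t$. By (1.6), $\mathcal L^m_t\to-\infty$ in probability at each fixed time $0<t<T_*$.

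## 6. Concluding remarks

Averaging over directions is itself a regularization, and it becomes stronger as variables are added. For smooth, compactly supported densities and fixed times, it is sufficient from four variables on. In three variables it loses exactly the factor in (1.5), and in two it fails throughout the support of the data.

These results compare the estimate from a sample with the infinite-sample estimate $\tilde\rho_t$. The convergence of $\tilde\rho_t$ to $\rho$ as $t\to\infty$ is argued formally in [1] and is not proved here. Whenever it holds in total variation, (1.4) and a diagonal argument give a consistent estimator for $n\ge4$, with a slowly growing stopping time as its only regularization.

We have not treated the discrete algorithm of [1], with its finitely many directions and parametric maps. Nor have we shown that the exponents in (1.4) are optimal, or tracked how the constants depend on $n$ and $t$. The count of cavities suggests that, for $n\ge4$, the atoms become significant at times of order $m^{1-3/n}$. This remains a conjecture.
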